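# The Price of Not Knowing the Next Task in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the lifelong reinforcement learning (RL) protocol of Amani, Yang and Cheng, in which $K$ tasks with known rewards and shared unknown dynamics arrive one at a time. We ask how much the agent loses by not seeing the tasks in advance. The benchmark for each task sequence is the minimax regret $R^*$ of an agent that is shown the whole sequence.

When the dynamics lie in a convex family with $D$ parameters, the worst-case competitive ratio is $K^{1/4}$, up to factors polynomial in $D$, the horizon $H$ and $\log K$. This loss comes entirely from not knowing one number. Given any bound $b\ge\max\{R^*,1\}$, our algorithm has regret $\tilde O(b)$ without seeing any future task, even if tasks are chosen adaptively. For linear MDPs with large state spaces, a bound on $R^*$ is not enough: with $O(\log K)$ features, there are sequences with $R^*\le2$ that force lifelong regret $\Omega(K^{1/3})$.

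## 1 Introduction

An agent that performs many jobs in one environment can often learn cheaply during one job what would be expensive to learn during another. A robot carrying an empty tray can test a slippery floor at little cost, whereas a robot carrying a full tray cannot. If it had tomorrow's schedule, it would know whether today's test was worthwhile. Lacking this schedule is a basic difference between lifelong and multi-task learning.

Amani et al. (2022) model lifelong RL as a contextual MDP with linear dynamics and adversarial tasks. They obtain regret $\tilde O(\sqrt K)$ on every task sequence. A single repeated task can already force regret of order $\sqrt K$, so by this standard the schedule is worth nothing. However, many sequences allow far smaller regret, because their early tasks offer cheap experiments that settle the later ones. This leads to our question:

> Can a lifelong agent match, on every task sequence, the best agent designed for that sequence?

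We call the best achievable ratio between the two regrets the *price* of not knowing the tasks. The existing bound gives price $\tilde O(\sqrt K)$, and we know of no better general bound. We prove three results.

1. **One number can replace the schedule.** For any $D$-dimensional convex family of dynamics and any $b\geq1$, a single algorithm has regret $\tilde O(b)$ on all sequences for which an informed agent can guarantee regret $b$.
2. **Without that number, the price is $\tilde\Theta(K^{1/4})$ in the worst case over such families.** The trade-off is abrupt. A guarantee of $o(b)$ on a trivial sequence can force regret $\Omega(\sqrt K)$ on a sequence whose informed regret is $O(b)$.
3. **Large state spaces are harder.** When only the features of a linear MDP are known, the price can be $\Omega(K^{1/3})$, even if the number is supplied.

Our algorithm plans in the centroid of a confidence set and adds a bonus for information. The main step of the analysis shows that an informed agent with small regret cannot learn much faster than our algorithm does. Its small regret then forces the optimal values, summed over tasks, to be nearly affine on the confidence set. In that situation planning at the centroid is nearly optimal.

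## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For distributions with densities $p,q$, put $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(P\|Q)=\int(p-q)^2/q$. Recall that $\mathsf h$ is a metric, $\mathsf h^2$ is jointly convex, and $\mathrm{TV}^2\le\mathsf h^2\le\chi^2$. The symbols $\tilde O$ and $\tilde\Theta$ hide polynomials in the dimension parameters, $H$ and $\log K$.

### 2.1 Problem Formulation

**Contextual MDP.** There is a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, and known rewards $r_h(s,a,w)\in[0,1]$ indexed by a context $w$. A *model* $M$ specifies transition kernels $P_h^M(\cdot|s,a)$, which do not depend on $w$. The true model $M^*$ lies in a known family $\mathcal M$. A *task* is a pair $x=(s_1,w)$ of an initial state and a context.

**Policies and Values.** A policy is a deterministic rule for one episode, which may use the history within that episode. For a task sequence $\mathbf x=(x^1,\dots,x^K)$, let $\mathbb P_k^{M,\pi}$ be the trajectory law and $V_k^\pi(M)$ the value of $\pi$ on task $x^k$. Put
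$$V_k^*(M)=\max_\pi V_k^\pi(M),\qquad g_k(M,\pi)=V_k^*(M)-V_k^\pi(M).$$

**Interaction Protocol.** An agent $\mathsf A$ draws a random seed. In episode $k$ it chooses $\pi^k$ from the seed, the earlier trajectories and $x^1,\dots,x^k$. Its regret is $R_K=\sum_kg_k(M^*,\pi^k)$.

**Benchmark.** Define
$$\mathrm{Reg}(\mathsf A,\mathbf x)=\sup_{M^*\in\mathcal M}\mathbb E R_K,\qquad R^*(\mathbf x)=\inf_{\mathsf A}\mathrm{Reg}(\mathsf A,\mathbf x),\qquad \mathrm{Price}=\inf_{\mathsf A}\sup_{\mathbf x}\frac{\mathrm{Reg}(\mathsf A,\mathbf x)}{1+R^*(\mathbf x)}.$$
The agent in $R^*(\mathbf x)$ is chosen after $\mathbf x$, so we call it *informed*. It knows all the tasks but must still learn the dynamics.

### 2.2 Assumptions

**Assumption 1 (Linear MDP with Weighted Rewards).** For known features $\phi(s,a)\in\mathbb R^d$ and $\rho(w)\in\mathbb R^m$ of norm at most one,
$$P_h^M(\cdot|s,a)=\langle\phi(s,a),\mu_h^M(\cdot)\rangle,\qquad r_h(s,a,w)=\langle\eta_h,\phi(s,a)\otimes\rho(w)\rangle,$$
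with $\|\mu_h^M(\mathcal S)\|_2\le\sqrt d$ and $\|\eta_h\|_2\le\sqrt{md}$.

This is the setting of Example 1 of Amani et al. (2022). The *unrestricted family* consists of all such models for the given $\phi$.

**Assumption 2 (Convex Family).** $\mathcal M$ is a convex body in $\mathbb R^D$, where $D\ge1$. The kernels have densities $p_h^M(s'|s,a)$ with respect to a fixed measure, and these densities are affine in $M$.

**Example 1.** For finite $\mathcal S$, the unrestricted family satisfies Assumption 2 with $D\le d|\mathcal S|H$. On continuous state spaces, the assumption covers linear mixture MDPs and the bilinear models of Yang and Wang (2020). Convex side information, such as time-homogeneity, preserves it.

Our upper bounds use only Assumption 2. Our two lower-bound theorems hold under Assumption 1.

## 3 A Warm-up Algorithm for Lifelong RL

We start with Centroid Planning, which values information at a fixed rate $\lambda$.

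### 3.1 Algorithmic Notations

Fix $\delta\in(0,1]$. Let $T=KH$ and $\omega=(T+1)^{-D}$, and let $\nu$ be the uniform probability measure on $\mathcal M$. Define
$$L_k(M)=\prod_{\tau<k}\prod_{h\in[H]}p_h^M(s_{h+1}^\tau|s_h^\tau,a_h^\tau),\qquad \mathcal K^k=\Big\{M\in\mathcal M:L_j(M)\ge\frac\delta e\int L_j\,d\nu\ \text{ for all }j\le k\Big\}.$$
These sets are nested. They are convex because each $L_j$ is log-concave.

The algorithm uses a rarely updated copy of $\mathcal K^k$. Set $\mathcal C^1=\mathcal M$. For $k>1$, set $\mathcal C^k=\mathcal K^k$ if $\omega\le\nu(\mathcal K^k)<\nu(\mathcal C^{k-1})/2$, and $\mathcal C^k=\mathcal C^{k-1}$ otherwise. An *epoch* is a maximal interval on which $\mathcal C^k$ is constant. There are at most $G=1+\lceil\log_2(1/\omega)\rceil$ epochs. Let $I(k)$ be the set of episodes in the epoch of $k$, up to and including $k$.

Let $\bar M^k$ be the centroid of $\mathcal C^k$. Define the bonus and the *information* of a policy by
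$$u_h^k(s,a)=\max_{M\in\mathcal C^k}\chi^2\big(P_h^M(\cdot|s,a)\,\big\|\,P_h^{\bar M^k}(\cdot|s,a)\big),\qquad U_k(\pi)=\mathbb E_k^{\bar M^k,\pi}\sum_hu_h^k(s_h,a_h).$$
Finally, put $\beta=3\log(1/(\delta\omega))+5$ and $\Gamma=2^{13}D^6H^3G\beta$.

### 3.2 Details of Centroid Planning and Theoretical Analysis

> **Algorithm 1 (Centroid Planning).** Input: $\lambda>0$.
> In episode $k$, play an optimal policy $\pi^k$ for the model $\bar M^k$ with rewards $r_h(s,a,w^k)+\lambda u_h^k(s,a)$.

Thus $\pi^k$ maximizes $V_k^\pi(\bar M^k)+\lambda U_k(\pi)$. In particular, for every policy $\pi$,
$$g_k(\bar M^k,\pi^k)\le\lambda U_k(\pi^k),\qquad U_k(\pi)\le U_k(\pi^k)+\frac{g_k(\bar M^k,\pi)}\lambda.\tag{1}$$

**Lemma 1.** Under Assumption 2, for any adaptive choice of tasks and policies, the event
$$\mathcal E=\Big\{M^*\in\mathcal C^k\text{ for all }k,\ \text{ and }\ \sum_kU_k(\pi^k)\le\Gamma\Big\}$$
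has probability at least $1-3\delta$.

**Theorem 1.** On $\mathcal E$, Algorithm 1 satisfies $R_K\le2\lambda\Gamma+H^3K/(2\lambda)$.

Both proofs are in Appendix A. Taking $\lambda=\sqrt K$ recovers the usual rate. We show next that the term $K/\lambda$ disappears once $\lambda$ is somewhat larger than $R^*(\mathbf x)$.

## 4 Guarded Centroid Planning

### 4.1 Enabling Comparison with an Informed Agent

The value of a policy is not affine in the model. Its departure from being affine, however, is bounded by the information of that policy. Put $\gamma=16DH^3$.

**Lemma 2.** Let $M_0,M_1\in\mathcal C^k$ and $M_t=(1-t)M_0+tM_1$. For all $\pi$ and all $t,t'\in[0,1]$:

(a) $|V_k^\pi(M_t)-(1-t)V_k^\pi(M_0)-tV_k^\pi(M_1)|\le\gamma U_k(\pi)$;

(b) $\mathsf h^2(\mathbb P_k^{M_t,\pi},\mathbb P_k^{M_{t'},\pi})\le\gamma|t-t'|U_k(\pi)$.

### 4.2 Details of Guarded Centroid Planning

Let $\Gamma'=24G^2\Gamma$. Let $N$ be the least multiple of $D+1$ with $N\ge256\gamma G^2\Gamma'$, and put $\kappa=2GN^5$. All of these are bounded by polynomials in $D$, $H$ and $\log(2K/\delta)$.

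> **Algorithm 2 (Guarded Centroid Planning).** Input: $b\in[1,\sqrt K]$.
> Run Algorithm 1 with $\lambda=N^4b$. After each episode $k$, test whether
> $$\sup_{M\in\mathcal C^k}\sum_{j\in I(k)}g_j(M,\pi^j)\le N^5b.\tag{2}$$
> At the first failure, set $\lambda=\sqrt K$ for all remaining episodes.

### 4.3 Theoretical Analysis of Guarded Centroid Planning

**Theorem 2.** Suppose Assumption 2 holds, and let $\mathbf x$ be the realized task sequence, which may be chosen adaptively. With probability at least $1-3\delta$, Algorithm 2 satisfies
$$R_K\le\begin{cases}\kappa b&\text{if }R^*(\mathbf x)\le b,\\ \kappa\sqrt K&\text{in all cases.}\end{cases}$$

**Corollary 1.** Under Assumption 2, with $\kappa$ evaluated at $\delta=1/T$:

(a) For every set $\mathcal X$ of task sequences,
$$\inf_{\mathsf A}\sup_{\mathbf x\in\mathcal X}\mathrm{Reg}(\mathsf A,\mathbf x)\le(\kappa+3)\Big(1+\sup_{\mathbf x\in\mathcal X}\inf_{\mathsf A}\mathrm{Reg}(\mathsf A,\mathbf x)\Big).$$

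(b) $\mathrm{Price}\le(\kappa+3)K^{1/4}$.

One might hope to tune $b$ by doubling, or at least to lose gradually when $R^*>b$. The next theorem rules out both. By the time a sequence turns out to be hard, its cheap experiments may be over.

**Theorem 3.** There is an absolute constant $c>0$ such that, whenever $8\le b\le\sqrt K$, some problem satisfying Assumptions 1 and 2 has the following properties. It has $H=D=2$, six states and three actions. There are sequences $\mathbf x,\mathbf x'$, all of whose tasks share one initial state, with $R^*(\mathbf x)=0$ and $R^*(\mathbf x')\le9b$. Every agent satisfies
$$\mathrm{Reg}(\mathsf A,\mathbf x)\ge cb\qquad\text{or}\qquad\mathrm{Reg}(\mathsf A,\mathbf x')\ge c\sqrt K.$$
In particular, $b=K^{1/4}$ gives $\mathrm{Price}=\Omega(K^{1/4})$.

The number of parameters $D$ cannot be replaced by the feature dimension $d$ in either part of Corollary 1.

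**Theorem 4.** For all large $K$ there is a problem satisfying Assumption 1, with $H=2$, $d,m=O(\log K)$, $|\mathcal S|,|\mathcal A|=O(K^{1/3})$ and the unrestricted family, and a set $\mathcal X$ of sequences such that
$$\sup_{\mathbf x\in\mathcal X}R^*(\mathbf x)\le2,\qquad\inf_{\mathsf A}\sup_{\mathbf x\in\mathcal X}\mathrm{Reg}(\mathsf A,\mathbf x)=\Omega(K^{1/3}).$$

**Remark 1.** Convexity is also needed. Take four models indexed by two bits. The first task has no reward and starts at a state where action $i$ reveals bit $i$. The adversary fixes $i$, and starts all later tasks at a state with two actions whose success probabilities $1/2\pm c/\sqrt K$ are ordered by bit $i$. Both sequences have $R^*=0$. A lifelong agent misses one of the bits with probability at least $1/2$, and a two-point test then gives regret $\Omega(\sqrt K)$.

### 4.4 Proof Sketch of Theorem 2

The theorem rests on the following deterministic statement, proved in Appendix B.

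**Lemma 3.** Suppose that $R^*(\mathbf x)\le b$, that $\sum_kU_k(\pi^k)\le\Gamma$, and that episodes $1,\dots,\bar k$ use $\lambda=N^4b$. Then (2) holds for every $k\le\bar k$.

Consider a segment through the centroid. Along it, compare the optimal value, summed over the current epoch, with its chord. We bound the gap between the two by induction on time.

If the gap is small, then policies that are cheap at an interior model are also fairly cheap at the centroid. By (1), such policies gather little information. The informed agent must use cheap policies, so it cannot distinguish neighboring models on the segment. It nevertheless has small regret in both, which bounds the second differences of the summed optimal value. Summing these differences bounds the gap and closes the induction. Finally, a small gap transfers the small regret of $\pi^k$ at the centroid to all of $\mathcal C^k$.

## 5 Related Work

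**Lifelong and Multi-objective RL.** Amani et al. (2022), and Wu et al. (2021) in the tabular case, bound regret uniformly over task sequences. Brunskill and Li (2015) study probing for the benefit of later tasks when task identities are hidden.

The closest work in motivation is Xu et al. (2024). They consider two tasks, with no learning during the second, and prove a trade-off between cumulative regret on the first and simple regret on the second. Their optimal exploration rate uses the length of the second task. We allow arbitrary sequences with learning throughout, and compete with the optimum for each sequence.

**Knowledge of Future Contexts.** Kirschner et al. (2020) and Hao et al. (2022) show that knowing the distribution of i.i.d. contexts can improve exploration. Ben-David et al. (1997) study advance knowledge of the instances in classification, where exploration plays no role. Merlis et al. (2024) compute competitive ratios of values for reward lookahead within an episode. Theorem 3 is similar in spirit to the regret frontier of Lattimore (2015), which trades guarantees between arms.

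**Information Bonuses.** The ingredients of Section 3 have precedents. Kolter and Ng (2009) use bonuses that decay as the inverse of a visit count. Hao and Lattimore (2022) plan in a mean model with an information bonus. Foster et al. (2021, 2023) trade regret against Hellinger distance, and relate this trade-off to the minimax regret of a fixed decision problem.

Lemma 1 combines mixture confidence sequences (Robbins, 1970), the volume argument of Blum and Kalai (1999), barycentric spanners (Awerbuch and Kleinberg, 2008) and rare updates (Abbasi-Yadkori et al., 2011). To our knowledge, Lemma 3 and Theorems 2–4 are new.

## 6 Discussion

For convex families with few parameters, seeing the whole task sequence is worth little more than knowing its minimax regret. Not knowing that number costs a factor $\tilde\Theta(K^{1/4})$ in the worst case.

The results have two limitations. First, they concern regret only: we make no claim about running time, and the polynomial $\kappa$ has high degree. Second, we have not determined the exponent for unrestricted linear MDPs. With arbitrary state spaces it lies between $1/3$, by Theorem 4, and $1/2$, by Theorem 1 of Amani et al. (2022). With boundedly many states it is at most $1/4$, but Theorem 3 uses a smaller family and does not show that this is tight.

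## Appendix A. Proofs of Section 3

Write $\bar p$ for the densities of $\bar M^k$. For $M\in\mathcal C^k$, Lemma 6(a) shows that $\bar M^k-(M-\bar M^k)/D$ is a model. Its densities are nonnegative, so
$$p^M\le(D+1)\bar p,\qquad\text{and hence}\qquad u_h^k\le D.\tag{3}$$
Let $X_k=\sum_hu_h^k(s_h,a_h)\in[0,HD]$. Applying Lemma 4(c) in each direction gives
$$\mathsf h^2(\mathbb P_k^{M,\pi},\mathbb P_k^{\bar M^k,\pi})\le H\min\{U_k(\pi),\ \mathbb E_k^{M,\pi}X_k\}.\tag{4}$$
Lemma 4(a) then yields
$$\mathbb E_k^{M,\pi}X_k\le4DH^2U_k(\pi),\qquad U_k(\pi)\le4DH^2\,\mathbb E_k^{M,\pi}X_k.\tag{5}$$

### A.1 Proof of Lemma 1

Let $\mathcal H_k(M)$ be the sum of $\mathsf h^2(P_h^M,P_h^{M^*})$ over all transitions before episode $k$. Evaluate $X_k$ on the observed trajectory, and put $\bar X_k=\mathbb E_k^{M^*,\pi^k}X_k$. The three processes
$$\int\frac{L_k(M)}{L_k(M^*)}d\nu,\qquad\int\sqrt{\frac{L_k(M)}{L_k(M^*)}}\,e^{\mathcal H_k(M)/2}d\nu,\qquad\exp\sum_{\tau<k}\frac{\bar X_\tau/2-X_\tau}{HD}$$
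are nonnegative supermartingales starting at one. For the second, use $\int\sqrt{pq}=1-\mathsf h^2/2$. For the third, use $e^{-y}\le1-y/2$ on $[0,1]$. By Ville's inequality, all three stay below $1/\delta$ with probability at least $1-3\delta$. We work on this event.

*The confidence sets stay large.* The set $\mathcal B=M^*+(\mathcal M-M^*)/(T+1)$ has measure $\omega$. On it,
$$L_k\ge\Big(\frac T{T+1}\Big)^TL_k(M^*)\ge\frac{L_k(M^*)}e.$$
The first process therefore gives $\mathcal B\subseteq\mathcal K^k$. Hence $M^*\in\mathcal K^k\subseteq\mathcal C^k$ and $\nu(\mathcal K^k)\ge\omega$.

*Most surviving models are close to $M^*$.* Since $\int L_kd\nu\ge\omega L_k(M^*)/e$, every $M\in\mathcal K^k$ has $L_k(M)/L_k(M^*)\ge\delta\omega/e^2$. The second process gives
$$\nu\{M\in\mathcal K^k:\mathcal H_k(M)>\beta\}\le e\,\delta^{-3/2}\omega^{-1/2}e^{-\beta/2}\le\omega/4.$$
Let $k$ be the last episode of an epoch with set $\mathcal C$ and centroid $\bar M$. Then $\nu(\mathcal K^k)\ge\nu(\mathcal C)/2$ and $\nu(\mathcal C)\ge\omega$. So $\mathcal H_k\le\beta$ on at least a quarter of $\mathcal C$.

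*Each epoch collects a bounded bonus.* Define a positive semidefinite quadratic form by
$$q(M-M')=\sum\int\frac{(p^M-p^{M'})^2}{\bar p},$$
where the sum runs over the transitions of this epoch before episode $k$. By (3), $q(M-M^*)\le4(D+1)\mathcal H_k(M)\le8D\beta$ on a quarter of $\mathcal C$.

Take $z\in\mathcal C-\mathcal C$ with $q(z)>0$. The functional $\langle\cdot,z\rangle_q/\sqrt{q(z)}$ has range of length at least $\sqrt{q(z)}$ on $\mathcal C$. It maps a quarter of $\mathcal C$ into an interval of length $2\sqrt{8D\beta}$. Lemma 6(b) gives $q(z)\le512D^3\beta$.

Choose $M_1,\dots,M_D$ as in Lemma 6(c). By Cauchy–Schwarz, $u_h^k\le D\sum_i\chi^2(P_h^{M_i}\|P_h^{\bar M})$. Including episode $k$, the sum of $X_\tau$ over the epoch is thus at most $512D^5\beta+HD$.

The third process now gives
$$\sum_k\bar X_k\le2G(512D^5\beta+HD)+2HD\log(1/\delta)\le1028D^5HG\beta.$$
By (5), $\sum_kU_k(\pi^k)\le\Gamma$. ∎

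### A.2 Proof of Theorem 1

By (4), every policy satisfies
$$|V_k^\pi(M^*)-V_k^\pi(\bar M^k)|\le H\sqrt{HU_k(\pi)}\le\lambda U_k(\pi)+\frac{H^3}{4\lambda}.$$
Apply this to an optimal policy for $M^*$, use the definition of $\pi^k$, and apply it again to $\pi^k$. This gives
$$g_k(M^*,\pi^k)\le2\lambda U_k(\pi^k)+\frac{H^3}{2\lambda}.\tag{6}$$
Sum over $k$. ∎

## Appendix B. Proofs of the Upper Bounds in Section 4

### B.1 Proof of Lemma 2

We drop the index $k$ and write $U=U_k(\pi)$.

(a) Let $\bar V_{h+1}\in[0,H]$ be the expected remaining reward of $\pi$ in $\bar M$, given the history through $s_{h+1}$. For $M\in\mathcal C$, define a function of the trajectory by
$$f^M=\sum_h\int\bar V_{h+1}\,(p_h^M-\bar p_h)(\cdot|s_h,a_h).$$
Telescoping gives $V^\pi(M)=V^\pi(\bar M)+\mathbb E^{M,\pi}f^M$. The $h$-th summand is at most $H\sqrt{u_h}$ in absolute value, so $(f^M)^2\le H^3X$. Lemma 4(b), (4) and (5) give
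$$|\mathbb E^{M,\pi}f^M-\mathbb E^{\bar M,\pi}f^M|\le\sqrt{HU}\sqrt{2H^3(4DH^2+1)U}\le\gamma U/2.$$
On $\mathcal C$, the value $V^\pi$ is therefore within $\gamma U/2$ of the affine function $M\mapsto V^\pi(\bar M)+\mathbb E^{\bar M,\pi}f^M$. This proves (a).

(b) Let $\alpha=t'-t>0$. For some model $M'$ on the segment, $M_t=(1-\alpha)M'+\alpha M_0$ and $M_{t'}=(1-\alpha)M'+\alpha M_1$. Joint convexity and the triangle inequality give
$$\mathsf h^2(P_h^{M_t},P_h^{M_{t'}})\le\alpha\,\mathsf h^2(P_h^{M_0},P_h^{M_1})\le4\alpha u_h.$$
Now apply Lemma 4(c) and (5). ∎

### B.2 Proof of Lemma 3

Treat the realized tasks, sets $\mathcal C^k$, functions $U_k$ and policies $\pi^k$ as fixed. Since $R^*(\mathbf x)\le b$, there is an agent $\mathsf B$ with expected regret at most $2b$ on $\mathbf x$ in every model. All probabilities below refer to fresh runs of $\mathsf B$, whose policies we denote by $\sigma^k$.

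For an epoch with set $\mathcal C$ and centroid $\bar M$, and for $M\in\mathcal C$, define the segment
$$M_0=\bar M-\frac{M-\bar M}D,\qquad M_1=M,\qquad M_t=(1-t)M_0+tM_1.$$
It lies in $\mathcal C$ by Lemma 6(a). It passes through $\bar M$ at $\bar t=1/(D+1)$, which is a multiple of $1/N$. For $k$ in this epoch, put
$$\Delta_k^M(t)=(1-t)V_k^*(M_0)+tV_k^*(M_1)-V_k^*(M_t).$$
Lemma 2(a) says that, for all $\pi$,
$$\big|(1-t)g_k(M_0,\pi)+tg_k(M_1,\pi)-g_k(M_t,\pi)-\Delta_k^M(t)\big|\le\gamma U_k(\pi).\tag{7}$$

We prove by induction on $k_0\le\bar k$ that
$$\sum_{k\in I(k_0)}\Delta_k^M(i/N)\le N^3b\qquad\text{for all }M\in\mathcal C^{k_0}\text{ and }0\le i\le N.\tag{8}$$
Call the nonempty intersections of the epochs with $[k_0]$ *blocks*. Since $\Delta_k^M\le H$, the induction hypothesis bounds the corresponding sum over every block by $N^3b+H$.

**Step 1: at interior models, $\mathsf B$ gathers little information.** Fix a block $I$ and a model $M$ in its set, and let $t'=1-1/N$. Suppress the index $k$ on $g$ and $U$.

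An optimal policy for $\bar M$ has information at most $U(\pi^k)$, by (1). Applying (7) to it at $\bar t$ gives $\Delta_k^M(\bar t)\ge-\gamma U(\pi^k)$. For an arbitrary $\pi$, applying (7) first at $\bar t$ and then at $t'$ gives
$$\begin{aligned}g(\bar M,\pi)&\le g(M_0,\pi)+g(M_1,\pi)+\gamma U(\pi)+\gamma U(\pi^k)\\&\le N\big(\Delta_k^M(t')+g(M_{t'},\pi)\big)+2N\gamma U(\pi)+\gamma U(\pi^k).\end{aligned}$$
Insert this in (1). Since $\lambda=N^4b\ge4N\gamma$, rearranging gives
$$U(\pi)\le\frac52U(\pi^k)+\frac2{N^3b}\big(\Delta_k^M(t')+g(M_{t'},\pi)\big).$$
Take $\pi=\sigma^k$, sum over $I$, and take expectations in the model $M_{t'}$:
$$\mathbb E^{M_{t'}}\sum_{k\in I}U_k(\sigma^k)\le\frac52\Gamma+\frac{2(N^3b+H+2b)}{N^3b}\le3\Gamma.\tag{9}$$

**Step 2: at every surviving model, $\mathsf B$ usually gathers little information.** Say that a run *overflows* at the first episode $\tau\le k_0$ with $\sum_{k\le\tau}U_k(\sigma^k)>\Gamma'$. Put $\tau=\infty$ if there is none. The *censored run* consists of the seed and the trajectories before episode $\tau$. It determines $\sigma^k$ for all $k\le\min\{\tau,k_0\}$.

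The sets $\mathcal C^k$ are nested, so a segment in the set of a block lies in all earlier sets. By Lemmas 2(b) and 5(a), the laws under $M_t$ and $M_{t'}$ of the censored run, up to the end of that block, satisfy
$$\mathrm{TV}\le\sqrt{\gamma|t-t'|\Gamma'}\le\frac{\sqrt{N|t-t'|}}{16G}.\tag{10}$$

Let $M\in\mathcal C^{k_0}$. If the run overflows, then for some block $I$,
$$\sum_{k\in I,\ k\le\tau}U_k(\sigma^k)>\Gamma'/G.$$
This event is determined by the censored run up to the end of $I$. Use the segment that the epoch of $I$ associates with $M$. Under $M_{1-1/N}$ the event has probability at most $3\Gamma G/\Gamma'=1/(8G)$, by (9). Under $M$ its probability is larger by at most $1/(16G)$, by (10). Summing over blocks,
$$\mathbb P^M(\text{overflow})\le3/16\qquad\text{for every }M\in\mathcal C^{k_0}.\tag{11}$$

**Step 3: second differences are small.** Fix $M\in\mathcal C^{k_0}$ and its segment for $I=I(k_0)$. Let $t=i/N$ with $0<i<N$, and let $t^\pm=t\pm1/N$. Run $\mathsf B$ in $M_{t^-}$ and consider three events.

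- The run overflows. This has probability at most $3/16$, by (11).
- $\sum_Ig_k(M_{t^-},\sigma^k)>8b$. This has probability at most $1/4$, by Markov's inequality.
- The run does not overflow and $\sum_Ig_k(M_{t^+},\sigma^k)>8b$. This has probability at most $1/4$ under $M_{t^+}$, and so at most $1/4+1/8$ under $M_{t^-}$, by (10).

The bounds sum to less than one, so some outcome avoids all three events. For the policies of that outcome, Lemma 2(a) gives
$$\begin{aligned}\sum_I\big[V_k^*(M_{t^-})+V_k^*(M_{t^+})-2V_k^*(M_t)\big]&\le16b+\sum_I\big[V_k^{\sigma^k}(M_{t^-})+V_k^{\sigma^k}(M_{t^+})-2V_k^{\sigma^k}(M_t)\big]\\&\le16b+2\gamma\Gamma'.\end{aligned}$$
Put $A=16b+2\gamma\Gamma'$. The sequence $i\mapsto\sum_I\Delta_k^M(i/N)-Ai(N-i)/2$ is then convex and vanishes at $0$ and $N$. It is therefore nonpositive, so
$$\sum_I\Delta_k^M(i/N)\le AN^2/8\le N^3b.$$
This proves (8).

**Step 4: conclusion.** Apply (7) to $\pi^k$ at $\bar t$, and use (1) and (8). For every $M\in\mathcal C^{k_0}$,
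$$\frac1{D+1}\sum_{k\in I(k_0)}g_k(M,\pi^k)\le N^3b+(\lambda+\gamma)\Gamma\le2\lambda\Gamma.$$
Since $2(D+1)\Gamma\le N$, this gives (2). ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Work on $\mathcal E$. If $R^*(\mathbf x)\le b$, Lemma 3 shows that test (2) has no first failure. Since $M^*\in\mathcal C^k$, each epoch contributes regret at most $N^5b$. Hence $R_K\le GN^5b$.

In general, the regret up to and including the first failure is at most $GN^5b+H$. By (6), the remaining regret is at most $(2\Gamma+H^3/2)\sqrt K$. The sum is at most $\kappa\sqrt K$, which proves Theorem 2.

With $\delta=1/T$, the complement of $\mathcal E$ adds at most $3$ to the expected regret. For Corollary 1(a), take $b=\min\{1+\sup_{\mathcal X}R^*,\sqrt K\}$. For Corollary 1(b), take $b=K^{1/4}$. The ratio is at most $\kappa b+3$ when $R^*\le b$, and at most $(\kappa\sqrt K+3)/b$ otherwise. ∎

## Appendix C. Proofs of the Lower Bounds in Section 4

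Let $c_0=10^{-5}$ and $n=\lfloor K/3\rfloor$. Sequences of length $3n$ are padded at the end with zero-reward tasks.

### C.1 Proof of Theorem 3

**Construction.** Let $\epsilon=c_0/\sqrt K\le1/b$. The models are the pairs $(\theta,y)\in[0,1]^2$. The states are *start*, *win*, *lose*, *alarm*, *one* and *zero*. The first transition from *start* is given by the following table.

| action | alarm | one | zero | drift |
|---|---|---|---|---|
| skip | $0$ | $0$ | $0$ | $0$ |
| probe | $\epsilon\theta/b$ | $\epsilon y/b$ | $\epsilon(1-y)/b$ | $-\epsilon\theta$ |
| bet | $\theta/b$ | $0$ | $0$ | $\epsilon y-\theta/b$ |

The state *win* receives half of the remaining mass plus the drift, and *lose* receives half minus the drift. Both probabilities are at least $1/4$. All other transitions go to *lose*.

Let $f$ equal $1$ at *win*, $0$ at *lose* and $1/2$ elsewhere. Its expectation is $1/2$ plus the drift. Every task begins at *start*, and the rewards are as follows.

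| task | step 1: skip | step 1: probe | step 1: bet | step 2 |
|---|---|---|---|---|
| I | $1$ | $1$ | $0$ | $f$ |
| II | $1$ | $0$ | $1$ | $0$ |
| III$(i)$ | $1$ | $0$ | $1-\epsilon i/n$ | $f$ |

Assumption 1 holds with one-hot features and $m=4$. The sequence $\mathbf x$ repeats task I. Skipping is optimal for that task in every model, so $R^*(\mathbf x)=0$. The sequence $\mathbf x'$ has three phases: $n$ copies of I, then $n$ copies of II, then III$(1),\dots,$III$(n)$.

**The informed agent.** In the first phase, probe until the second alarm and then skip. A probe costs $b$ times its alarm probability, so the expected regret is at most $2b$.

Let $Z$ be the number of visits to *one* or *zero*. Let $\hat y$ be the fraction of them that go to *one*, with $\hat y=1/2$ if $Z=0$. In an infinite sequence of probes, let $Z'$ count these visits before the second alarm, and let $Z''$ count them among the first $n$ probes. Then $Z=\min\{Z',Z''\}$.

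For $\theta>0$ and $p=\theta/(1+\theta)$, we have $\mathbb P(Z'=j)=(j+1)p^2(1-p)^j$, so $\mathbb E(1+Z')^{-1}=p$. For $\theta=0$ we have $Z'=\infty$. Also, $Z''$ is binomial with parameters $n$ and $\epsilon/b$. Given $Z$, the visits are i.i.d. Bernoulli$(y)$. Hence
$$\mathbb E(\hat y-y)^2\le\mathbb E\frac1{1+Z}\le\theta+\frac b{n\epsilon}.$$

In the second phase, always bet, which incurs no regret. Let $\hat\xi$ be the number of alarms in this phase divided by $n\epsilon$. Its mean is $\xi=\theta/(\epsilon b)$ and its variance is at most $\xi/(n\epsilon)$.

In task III$(i)$, the advantage of betting over skipping is $\epsilon(y-\xi-i/n)$. Bet if $\hat y-\hat\xi>i/n$, and skip otherwise. When $\xi\le2$ we have $\theta\le2\epsilon b$. By Lemma 7(a), the expected regret of this phase is at most
$$\epsilon+8+4\epsilon n\Big(2\epsilon b+\frac b{n\epsilon}\Big)\le9+5b.$$
Thus $R^*(\mathbf x')\le7b+9\le9b$.

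**The lifelong agent.** Suppose that $\mathrm{Reg}(\mathsf A,\mathbf x)\le c_0b$ and $\mathrm{Reg}(\mathsf A,\mathbf x')\le\sqrt K$, since otherwise we are done. Consider the models $M^\circ=(1,1/2)$, $M^0=(0,0)$ and $M^1=(0,1)$. To bound Hellinger distances, we use $(\sqrt p-\sqrt q)^2\le(p-q)^2$ at *win* and *lose*, and $(\sqrt p-\sqrt q)^2\le|p-q|$ elsewhere.

Between $M^\circ$ and either other model, a probe has $\mathsf h^2\le10\epsilon/b$ and a bet has $\mathsf h^2\le2/b$. On task I in $M^\circ$, these actions have regret $\epsilon$ and at least $1$, respectively. The two sequences agree in the first phase. The expected sum of $\mathsf h^2$ over that phase under $M^\circ$ is therefore at most $10c_0$. By Lemma 5(b) and the triangle inequality, the first-phase laws under $M^0$ and $M^1$ are within total variation $4(10c_0)^{1/3}$.

Between $M^0$ and $M^1$, a probe has $\mathsf h^2=2\epsilon/b$ and a bet has $\mathsf h^2\le2\epsilon^2$. In the last two phases a probe has regret at least $1$. The expected sum over those phases under $M^0$ is therefore at most $2c_0/b+2c_0^2\le c_0$.

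Compare both full runs with the run that uses $M^0$ in the first phase and $M^1$ afterwards. Their total variation distance is at most $4(10c_0)^{1/3}+2c_0^{1/3}\le1/2$.

In task III$(i)$, the regrets of any action in $M^0$ and $M^1$ sum to at least $\epsilon\min\{i/n,1-i/n\}$. Lemma 7(b) gives $\mathrm{Reg}(\mathsf A,\mathbf x')\ge\epsilon n/20=\Omega(\sqrt K)$. ∎

### C.2 Proof of Theorem 4

**Construction.** Let $J=\lceil K^{1/3}\rceil$, $\zeta=c_0/J$ and $\epsilon=\zeta/(2J)$. Choose unit vectors $v_1,\dots,v_J$ in dimension $\Theta(\log K)$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability. Put $\varphi(v)=(1,v,0,0)$, and let $e_1,e_2$ be the last two coordinate vectors.

There are $J+2$ actions. The states and their features are listed below. Every unlisted action has feature $e_2$, and each state has at least one such action.

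| state | features of the listed actions |
|---|---|
| $\mathsf o$ | $\varphi(v_1),\dots,\varphi(v_J),\ e_1$ |
| $\mathsf d_l$, for $l\in[J]$ | risky: $\varphi(v_l/2)$; safe: $(e_1+\varphi(0))/2$ |
| $\pm l$, for $l\in[J]$ | $\varphi(\pm v_l)$ |
| $\top$ | $e_1$ |

For $j\in[J]$ and $i\in[n]$, task $(j,i)$ starts at $\mathsf d_j$. Its rewards are linear in the features, with the following values.

| | $\varphi(v)$ | $e_1$ | $e_2$ |
|---|---|---|---|
| step 1 | $1$ | $3/4+\epsilon(1-i/n)/4$ | $0$ |
| step 2 | $(1+\langle v,v_j\rangle)/2$ | $1$ | $3/4$ |

Let $\rho(w)$ concatenate the two reward vectors, so that $m=2d$. After rescaling by absolute constants, the features, the rewards and the models used below satisfy Assumption 1.

The sequence $\mathbf x^j$ consists of $2n$ zero-reward tasks starting at $\mathsf o$, followed by $(j,1),\dots,(j,n)$. Let $\mathcal X=\{\mathbf x^1,\dots,\mathbf x^J\}$.

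For task $(j,i)$, the best step-2 reward is $3/4+f/4$ for a known function $f:\mathcal S\to[0,1]$. It equals $1$ at $+j$ and $\top$, and $0$ at all other states $\pm l$. Write $P_\phi$ for the first transition under feature $\phi$. In any model, define $\xi\ge0$ by
$$\epsilon\xi=P_{\varphi(v_j)}[f]+P_{e_1}[1-f].$$
The safe and risky features differ by $(e_1-\varphi(v_j))/2$. The advantage of safe over risky is therefore
$$\frac\epsilon8\Big(1-\xi-\frac in\Big).\tag{12}$$
All other first actions have regret at least $3/4$.

**The informed agent.** In the first $2n$ episodes, play $\varphi(v_j)$ and $e_1$, $n$ times each. A $[0,1]$-valued variable has variance at most its mean. The empirical estimate $\hat\xi$ is thus unbiased, with variance at most $\xi/(n\epsilon)$. Afterwards, act on the sign of (12) with $\hat\xi$ in place of $\xi$, and act greedily at step 2. Lemma 7(a) with $y=\hat y=1$ bounds the expected regret by $(\epsilon/8)(1+8/\epsilon)\le2$ in every model.

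**The lifelong agent.** Define $M^0$, at both steps, by
$$P_{\varphi(v)}(\pm l)=\frac{1\mp\langle v,v_l\rangle}{2J},\qquad P_{e_1}=P_{e_2}=\delta_\top.$$
Define $M^j$ by replacing $v_l$ with $(1-\zeta)v_l$ in this formula, for $l=j$ and at step 1 only. For the sequence $\mathbf x^j$, we have $\xi=0$ in $M^0$ and $\xi=1$ in $M^j$.

Between these two models, the feature $\varphi(v_j)$ has $\mathsf h^2\le\zeta/J$. A feature $\varphi(v)$ with $|\langle v,v_j\rangle|\le1/2$ has two probabilities of size at least $1/(4J)$ changed by at most $\zeta/(4J)$. It therefore has $\mathsf h^2\le\zeta^2/(2J)$. The features $e_1,e_2$ and the safe action have $\mathsf h^2=0$.

All sequences in $\mathcal X$ share their first $2n$ tasks. So there is a $j$ for which, under $M^0$, the agent chooses $\varphi(v_j)$ at $\mathsf o$ at most $K/J$ times in expectation during those episodes. On $\mathbf x^j$, the expected sum of $\mathsf h^2$ over the first $3n$ episodes is then at most
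$$\frac{K\zeta}{J^2}+\frac{K\zeta^2}{2J}\le2c_0.$$
Lemma 5(b) bounds the total variation distance by $1/2$. By (12) and Lemma 7(b), $\mathrm{Reg}(\mathsf A,\mathbf x^j)\ge\epsilon n/160=\Omega(K^{1/3})$. ∎

## Appendix D. Auxiliary Lemmas

Lemmas 4–6 are standard.

**Lemma 4.**

(a) If $0\le X\le B$, then $\mathbb E_PX\le2\mathbb E_QX+2B\,\mathsf h^2(P,Q)$.

(b) $|\mathbb E_Pf-\mathbb E_Qf|\le\mathsf h(P,Q)\sqrt{2(\mathbb E_Pf^2+\mathbb E_Qf^2)}$.

(c) $\mathsf h^2(\mathbb P^{M,\pi},\mathbb P^{M',\pi})\le H\,\mathbb E^{M,\pi}\sum_h\mathsf h^2\big(P_h^M(\cdot|s_h,a_h),P_h^{M'}(\cdot|s_h,a_h)\big)$.

*Proof.* For (a), use $p\le2q+2(\sqrt p-\sqrt q)^2$. For (b), write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. For (c), let $\mathbb Q_h$ use $M$ for the first $h$ transitions and $M'$ afterwards. Then $\mathsf h^2(\mathbb Q_{h-1},\mathbb Q_h)$ is the expectation of the $h$-th summand. Apply the triangle inequality and Cauchy–Schwarz. ∎

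**Lemma 5.** Let $\mathbb P,\mathbb Q$ be laws of a finite process, specified by their conditional distributions. Let $S$ be the sum, along a history, of the squared Hellinger distances between these conditional distributions.

(a) If $S\le\alpha$ along every history, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt\alpha$.

(b) If $\mathbb E_{\mathbb P}S\le\alpha$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le2\alpha^{1/3}$.

*Proof.* For (a), we may assume $\alpha\le1$. Let $\alpha_1$ be the first term of $S$. By induction on the length,
$$\int\sqrt{d\mathbb P\,d\mathbb Q}\ge\Big(1-\frac{\alpha_1}2\Big)\Big(1-\frac{\alpha-\alpha_1}2\Big)\ge1-\frac\alpha2.$$
So $\mathsf h^2(\mathbb P,\mathbb Q)\le\alpha$. For (b), stop just before the running sum would exceed $\alpha^{2/3}$. Under $\mathbb P$ this happens with probability at most $\alpha^{1/3}$. Applying (a) to the stopped process gives $\mathbb P(B)\le\mathbb Q(B)+2\alpha^{1/3}$ for every event $B$. ∎

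**Lemma 6.** Let $\mathcal C\subset\mathbb R^D$ be a convex body with centroid $\bar M$.

(a) $\bar M-(M-\bar M)/D\in\mathcal C$ for all $M\in\mathcal C$.

(b) If a linear functional has range of length $W>0$ on $\mathcal C$, then its density under the uniform measure on $\mathcal C$ is at most $D/W$.

(c) There are $M_1,\dots,M_D\in\mathcal C$ such that every $M\in\mathcal C$ satisfies $M-\bar M=\sum_ic_i(M_i-\bar M)$ with all $|c_i|\le1$.

*Proof.* Part (a) is the Minkowski–Radon theorem (see Bonnesen and Fenchel, 1934). For (b), the body contains the two cones over any level section with apexes at a minimizer and a maximizer of the functional. Their total relative volume is $W/D$ times the density at that level. For (c), maximize $|\det(M_i-\bar M)_i|$ and apply Cramer's rule. ∎

**Lemma 7.** Let $n\ge2$.

(a) Let $y\in[0,1]$ and $\xi\ge0$. Let $\hat y\in[0,1]$ and $\hat\xi$ be estimates with $\mathbb E(\hat\xi-\xi)^2\le a\xi$. Let $\ell$ be the sum of $|y-\xi-i/n|$ over those $i\in[n]$ for which $i/n$ lies in the closed interval between $y-\xi$ and $\hat y-\hat\xi$. Then
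$$\mathbb E\ell\le1+8na+4n\,\mathbf 1\{\xi\le2\}\,\mathbb E(\hat y-y)^2.$$

(b) Suppose the laws of an agent's run in two models are within total variation $1/2$. Suppose that in the $i$-th of $n$ given episodes, the regrets of any policy in the two models sum to at least $\alpha\min\{i/n,1-i/n\}$. Then the expected regret is at least $\alpha n/20$ in one of the models.

*Proof.* (a) Let $z$ be the length of the interval. Then $\ell\le z(nz+1)\le2nz^2+1$. If $\xi\le2$, we have $\mathbb Ez^2\le2\mathbb E(\hat y-y)^2+4a$, which gives the bound. If $\xi>2$, then $\ell>0$ requires $\hat\xi<1$. By Chebyshev's inequality this has probability at most $4a/\xi$. Since $\ell\le n(1+\xi)$, we get $\mathbb E\ell\le6na$.

(b) The two regrets sum to at least $\alpha\sum_i\min\{i/n,1-i/n\}\ge\alpha n/5$ on every outcome. Integrate against the minimum of the two laws, which has mass at least $1/2$. ∎
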